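\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\ic}{\mathrm{ic}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\C}{\mathsf{C}}

\title{\textbf{Two-Way Quantum Communication Complexity of Common Randomness Generation with Correlated Bits and Very Noisy Isotropic States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many qubits Alice and Bob must exchange, in any number of rounds, to agree with vanishing error on a string of min-entropy $k$, given unlimited $\rho$-correlated bits or isotropic states. Dong and Yao proved a one-way lower bound of $\frac{1-\rho^2}{1+\rho^2}$ qubits per bit and left two-way communication open.

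We first let the players borrow $O(k)$ EPR pairs and repay each with one extra output bit. In this model the Dong--Yao bound is exactly the one-way cost. For correlated bits we determine the two-way cost at every $\rho\in(0,1)$: the denominator $1+\rho^2$ is replaced by a strictly larger number defined by an elliptic integral.

When nothing is borrowed and $\rho\to0$, we show that the two-way cost for correlated bits is $1-\rho^2-(1+o(1))\rho^2/\ln(1/\rho)$. The cost for isotropic states lies between $1-(3+o(1))\rho^2$ and this value. The two-way lower bounds come from a sharp strong data processing inequality for quantum information cost.
\end{abstract}

\section{Introduction}

In \emph{common randomness} (CR) generation, two separated players hold a correlated resource and want to agree on a long random string with little communication \cite{Mau93,AC98}. We take the resource to be free and count only communication.

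For $\rho$-correlated bits, one classical message of $(1-\rho^2+o(1))k$ bits yields $k$ bits of CR, and this is optimal \cite{GR16}. Dong and Yao \cite{DY23} replaced the bits by \emph{isotropic states} $\Phi_\rho$, that is, depolarized EPR pairs. They showed that the one-way classical cost does not change, and that a one-way quantum message needs at least $(\frac{1-\rho^2}{1+\rho^2}-o(1))k$ qubits. They raised the question of whether two-way communication reduces the cost.

There is a reason to expect a large effect when $\rho$ is small. Detecting a correlation $\rho$ takes $\Omega(1/\rho^2)$ classical bits \cite{HLPS19}, while distributed amplitude estimation does it with $\tilde O(1/\rho)$ qubits and many rounds \cite{BCW98,BHMT02}. One might therefore hope that quantum interaction saves a fraction of order $\rho$ of the trivial cost $k$, instead of $\rho^2$. We show that it does not. Interaction does help, and for correlated bits we compute by how much.

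We consider two models, each with any number of quantum messages in both directions.
\begin{itemize}
\item (Plain) The players share only the noisy resource. This is the two-way version of the model in \cite{DY23}.
\item (Borrowed entanglement) The players also receive $e=O(k)$ EPR pairs, and must output a string of min-entropy $e+k$.
\end{itemize}
Measuring the borrowed pairs gains nothing. The second model is natural here because the Dong--Yao bound turns out to be its exact one-way cost.

\subsection{Our results}

All costs below are in qubits per bit of CR, as $k\to\infty$ and the error tends to zero. Section~\ref{sec:oneway} is a warm-up.

\begin{theorem}[informal]
Let $0<\rho<1$. With borrowed entanglement and one-way communication, the cost is $\frac{1-\rho^2}{1+\rho^2}$, both for $\rho$-correlated bits and for $\Phi_\rho$.
\end{theorem}

For two-way communication, define
\begin{equation}\label{eq:def}
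\begin{gathered}
E(b)=\int_0^{\pi/2}\!\sqrt{\cos^2\theta+b^2\sin^2\theta}\;d\theta,\\
\Lambda(\rho)=\max_{0\le b\le1}\frac{1+\rho^2+2\rho b}{E(b)},\qquad
\kappa(\rho)=\frac{1-\rho^2}{\Lambda(\rho)} .
\end{gathered}
\end{equation}
Here $E(b)$ is a quarter of the perimeter of an ellipse with semi-axes $1$ and $b$. The choice $b=0$ gives the one-way cost, and it is never optimal. Section~\ref{sec:borrow} proves our main result.

\begin{theorem}[informal]
Let $0<\rho<1$. With borrowed entanglement and any number of rounds, the cost for $\rho$-correlated bits is exactly $\kappa(\rho)$.
\end{theorem}

For example, at $\rho=1/2$ interaction lowers the cost from $0.6$ to about $0.517$. In Section~\ref{sec:plain} we turn to the plain model.

\begin{theorem}[informal]
In the plain model with any number of rounds, the cost for $\rho$-correlated bits is
\[1-\rho^2-(1+o(1))\frac{\rho^2}{\ln(1/\rho)}\qquad\text{as }\rho\to0 .\]
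Two messages suffice to attain this expansion.
\end{theorem}

Section~\ref{sec:iso} treats isotropic states. Here we determine the order of the saving for small $\rho$, but not its constant.

\begin{theorem}[informal]
With borrowed entanglement, two-way communication is strictly cheaper than one-way communication for $\Phi_\rho$ at every $0<\rho<1$. In the plain model, as $\rho\to0$, the two-way cost for $\Phi_\rho$ lies between $1-(3+o(1))\rho^2$ and $1-\rho^2$.
\end{theorem}

\subsection{Related work}

Guruswami and Radhakrishnan \cite{GR16} found the cost $1-\rho^2$ for correlated bits when the output is determined by Alice's input. Liu, Cuff and Verd\'u \cite{LCV17} introduced a symmetric strong data processing inequality for classical interactive protocols. It shows that classical interaction does not improve this ratio; see also \cite{HLPS19}. Theorem~\ref{thm:sdpi} below is its quantum counterpart, and the sharp constant is different. Interactive agreement can also be reduced to the communication-free case \cite{CGMS17}. That reduction loses a constant factor in the communication, so it cannot detect a saving of order $\rho^2$.

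CR generation from quantum states goes back to Devetak and Winter \cite{DW04}. The closest work to ours is \cite{DY23}. Bao, Dong, Ou and Yao \cite{BDOY23} proved a one-way bound for erasure noise. Two recent papers treat two-way classical communication with isotropic states. Kundu and Lalonde \cite{KL26} prove a linear communication lower bound for distilling EPR pairs when $\rho<0.36$. Wilde \cite{Wil26} shows that a second round increases the net randomness \emph{per copy} of the state, whereas our copies are free. We know of no earlier bound for interactive quantum messages that identifies the order of the saving.

Quantum information cost is due to Touchette \cite{Tou15}. We use the form found by Lauri\`ere and Touchette \cite{LT17}, in which a message is charged for what the receiver learns and for what the sender forgets.

\subsection{Techniques}

The lower bounds rest on one inequality. If a protocol on $\rho$-correlated strings $X,Y$ gives both players the same output $K$, then its quantum information cost is at least $\kappa(\rho)\,(I(K:X)+I(K:Y))$.

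A standard hybrid argument \cite{BR11,Tou15} reduces this to one pair of bits. We then run the protocol on superpositions of \emph{independent} bits, as in \cite{JRS03,LT17}. The cost of a message becomes an alternating sum over the corners of a rectangle in the plane of the two biases. By d'Alembert's formula for the wave operator, this sum is an average of changes in quantum Fisher information. Fisher information is an integral of squared lengths of projections, a familiar idea from the theory of monotone metrics \cite{Pet96,LR99}. The new step is to describe both players' Fisher informations by a single projection. This produces a cross term, whose change in any round is at most the geometric mean of what is learned and what is forgotten.

In the matching protocol the players take turns announcing their bits with a large amount of Gaussian noise. Successive noise variables are correlated, and each is held in superposition until it is used.

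\section{Preliminaries}

Throughout, $0<\rho<1$. Entropies and mutual informations are in nats. Min-entropy is in bits: $H_{\min}(R)=\min_r\log_2(1/\Pr[R=r])$. We write $\mu_\rho$ for the law of uniform $X,Y\in\{\pm1\}$ with $\Ex[XY]=\rho$, and we set $L=\ln(1/\rho)$.

\begin{lemma}\label{lem:Lambda}
We have $\Lambda(\rho)>1+\rho^2$. A maximizer $b$ in \eqref{eq:def} lies in $(0,1)$ and satisfies
\[E'(b)=\frac{2\rho}{\Lambda},\qquad E(b)-bE'(b)=\frac{1+\rho^2}{\Lambda}.\]
As $\rho\to0$, we have $1-\kappa(\rho)=2\rho^2+(2+o(1))\rho^2/L$.
\end{lemma}
\begin{proof}
We use the classical expansion $E(b)=1+\frac{b^2}{2}\ln\frac1b+O(b^2)$ \cite[\S19.12]{DLMF}. It shows that the ratio in \eqref{eq:def} has derivative $2\rho>0$ at $b=0$. Since $E(1)=\pi/2$ and $E'(1)=\pi/4$, its derivative at $b=1$ has the sign of $4\rho-(1+\rho)^2<0$. So the maximum is interior, and stationarity gives the two identities.

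Next,
\[\Lambda-1-\rho^2=\max_b\frac{2\rho b-(1+\rho^2)(E(b)-1)}{E(b)} .\]
The numerator is positive only if $b=O(\rho)$, and it is at most $2\rho^2/L^2$ if $b\le\rho/L^2$. In the remaining range $\ln\frac1b=(1+o(1))L$. The maximum of $2\rho b-b^2L/2$ is $2\rho^2/L$, attained in that range. Hence $\Lambda=1+\rho^2+(2+o(1))\rho^2/L$, which gives the last claim.
\end{proof}

\subsection{Quantum Mechanics}

With $\sigma_1,\sigma_2,\sigma_3$ the Pauli matrices and $\Phi$ an EPR pair, the isotropic state is
\[\Phi_\rho=\rho\,\Phi+(1-\rho)\tfrac{I}{4}
=\tfrac14\bigl(I+\rho(\sigma_1\otimes\sigma_1-\sigma_2\otimes\sigma_2+\sigma_3\otimes\sigma_3)\bigr).\]
It arises from $\Phi$ by applying the depolarizing channel $\Delta_\rho$ to one qubit. Measuring $\sigma_3$ on both sides turns $\Phi_\rho$ into $\mu_\rho$.

\begin{definition}
In a $(t,e,k,\varepsilon)$ protocol for a source $\omega$, the players share any finite number of copies of $\omega$, together with $e$ EPR pairs and nothing else. They apply local operations to finite-dimensional registers and exchange messages of predetermined sizes, $t$ qubits in total. Their outputs satisfy $H_{\min}(r_A)\ge e+k$ and $\Pr[r_A\ne r_B]\le\varepsilon$.

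The cost $\C^*(\omega)$ is the infimum of $\limsup t/k$ over sequences of protocols with $k\to\infty$, $\varepsilon\to0$ and $e=O(k)$. The plain cost $\C(\omega)$ requires $e=0$. The one-way cost $\C^*_\to(\omega)$ allows $e=O(k)$ but only messages from Alice to Bob.
\end{definition}

The number of rounds and the number of copies may grow arbitrarily fast with $k$. We use two coding theorems. In both, the error is $o(1)$ in trace distance as $m\to\infty$.

\begin{theorem}[State redistribution, \cite{YD09}]\label{thm:redist}
Suppose that $AMBR$ is in a pure state, the sender holds $AM$ and the receiver holds $B$. On $m$ copies, the registers $M$ can be transferred, preserving the global state, with
\[\tfrac{m}{2\ln2}I(M:R|B)+o(m)\ \text{ qubits and }\ \tfrac{m}{\ln2}\bigl(H(M|B)-\tfrac12I(M:R|B)\bigr)+o(m)\ \text{ EPR pairs.}\]
The communication is one-way. A negative number of pairs means that pairs are produced.
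\end{theorem}

\begin{theorem}[Measurement compression, \cite{WHBH12}]\label{thm:meas}
Suppose that $ABR$ is in a pure state, the sender holds $A$ and the receiver holds $B$. Let $K$ be the outcome of a measurement on $A$. On $m$ copies the measurement can be simulated so that both players obtain $K^m$, with $\frac{m}{\ln2}I(K:R|B)+o(m)$ bits of one-way communication and $\frac{m}{\ln2}H(K|RB)+o(m)$ shared random bits.
\end{theorem}

In upper bounds it is enough for Alice's output to be $o(1)$-close to a distribution of the required min-entropy. She can then make it exact by a local maximal coupling, which adds $o(1)$ to the error.

\subsection{Quantum Information Cost}

A \emph{coherent protocol} has classical inputs $(X,Y)\sim\mu_\rho^{\otimes n}$ and a finite-dimensional workspace. The workspace starts in a pure state, possibly entangled, that is independent of the inputs. In each step a player either applies a local isometry controlled by their input, or sends a workspace register. So on inputs $x,y$ the workspace is always in a pure state $\ket{\psi_{xy}}$.

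The protocol has a \emph{common output} $K$ if the final state has the form $\sum_z\ket z\ket z\ket{\psi^z_{xy}}$, with one copy of $z$ on each side. We then write
\[\Sigma=I(K:X)+I(K:Y).\]

For a message $M$ in either direction, let $A$ and $B$ be the rest of Alice's and Bob's workspace. Define
\begin{equation}\label{eq:ic}
\ic(M)=H(M|AX)+H(M|BY)=I(M:Y|AX)+I(M:X|BY).
\end{equation}
The two forms agree because $H(M|AXY)=-H(M|BXY)$. If $R$ purifies the inputs, then $\ic(M)=I(M:R|BY)=I(M:R|AX)$. The \emph{quantum information cost} is $\QIC=\sum_M\ic(M)$.

Let $\rec(M)$ be the entropy of $M$ conditioned on the receiver's workspace and input. Let $\mathcal S$ be the sum of the entropies of the two players' systems, inputs included. A message changes $\mathcal S$ by $2\,\rec(M)-\ic(M)$, so
\begin{equation}\label{eq:balance}
\mathcal S_{\rm end}-\mathcal S_{\rm start}=2\sum_M\rec(M)-\QIC .
\end{equation}

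\begin{lemma}\label{lem:compress}
Suppose a coherent protocol on one pair ends in the state $\sum_z\sqrt{\Pr[K=z|x,y]}\,\ket z\ket z$, and $\Sigma>0$. Then $\C^*(\mu_\rho)\le\QIC/\Sigma$. If only Alice sends messages, the same bound holds for $\C^*_\to(\mu_\rho)$.
\end{lemma}
\begin{proof}
Alice can prepare the initial state and send Bob his share. That message has $\ic=0$, so we may assume that the initial state is a product. As in \cite{Tou15}, run $m$ copies and send every message by Theorem~\ref{thm:redist}, starting from a sufficient stock of $e=O(m)$ EPR pairs. This takes $\frac{m}{2\ln 2}\QIC+o(m)$ qubits. By \eqref{eq:balance}, the net number of pairs consumed is
\[\tfrac{m}{2\ln2}\bigl(H(K|X)+H(K|Y)\bigr)+o(m)=\tfrac{m}{\ln2}\bigl(H(K)-\tfrac12\Sigma\bigr)+o(m).\]
The players output $K^m$ together with the outcomes of measuring all remaining pairs. By typicality, this is $o(1)$-close to having min-entropy $e+\frac{m}{2\ln2}\Sigma-o(m)$.
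\end{proof}

\subsection{Strong Data Processing}

\begin{theorem}\label{thm:sdpi}
For every $n$, every coherent protocol on $\mu_\rho^{\otimes n}$ with a common output $K$ satisfies
\[\QIC\ \ge\ \kappa(\rho)\,\bigl(I(K:X)+I(K:Y)\bigr).\]
\end{theorem}

Section~\ref{sec:upper} shows that the constant is optimal. We first prove three lemmas for $n=1$. For $u,v\in[-1,1]$ let $p_u(x)=(1+ux)/2$, and at each moment of the protocol consider the state
\begin{equation}\label{eq:super}
\ket{\psi}=\sum_{x,y}\sqrt{p_u(x)p_v(y)}\,\ket x\ket y\ket{\psi_{xy}},
\end{equation}
where Alice holds $\ket x$ and Bob holds $\ket y$. Let $S(u,v)$ be its entanglement entropy. For a message $M$ in either direction, let $h_M(u,v)$ be the value of $S$ when Bob holds $M$ minus its value when Alice holds $M$.

Let $f_z(u,v)$ be the probability of the output $z$ in the final state \eqref{eq:super}. It is affine in each variable. We discard outputs that never occur, so $f_z>0$ on $(-1,1)^2$. Finally, write $\Box=\partial_v^2-\partial_u^2$.

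\begin{lemma}\label{lem:fisher}
On $(-1,1)^2$ each $h_M$ is smooth, $\Box h_M\ge0$, and
\[\sum_M\Box h_M\ \ge\ \frac1{\Lambda(\rho)}\sum_z\frac{(\partial_uf_z+\rho\,\partial_vf_z)^2+(\partial_vf_z+\rho\,\partial_uf_z)^2}{f_z}.\]
\end{lemma}

\begin{proof}
The states \eqref{eq:super} at different points of the open square are related by invertible local operators. So the Schmidt rank is constant there, and $S$ is smooth. Fix a point $(u,v)$ of the open square.

\medskip\noindent\emph{Step 1: Fisher information.}
Let $F=\frac{x}{1+ux}$ and $G=\frac{y}{1+vy}$, viewed as diagonal operators on Alice's and Bob's input registers. Take a Schmidt decomposition $\ket\psi=\sum_i\sqrt{\lambda_i}\ket{i,i}$, and let $F_{ij}$ and $G_{ij}$ be the matrix entries in the Schmidt bases. Sums over $i,j$ are restricted to $\lambda_i\lambda_j>0$.

Bob's reduced state is affine in $u$, and its derivative $\Tr_{\rm Alice}[F\ket\psi\bra\psi]$ has entries $\sqrt{\lambda_i\lambda_j}F_{ji}$. The usual formula for the Hessian of the entropy gives
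\[-\partial_u^2S=\sum_{i,j}\lambda_i\lambda_j|F_{ij}|^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j}
=\int_0^1\sum_{i,j}\frac{\lambda_i\lambda_j|F_{ij}|^2}{p\lambda_i+(1-p)\lambda_j}\,dp .\]
The integrand is invariant under $p\mapsto1-p$. For $0\le\theta<\pi/2$ put
\[p=\frac{1+\sin\theta}2,\qquad q=1-p,\qquad d_{ij}=p\lambda_i+q\lambda_j,\qquad
J_F(\theta)=\sum_{i,j}\frac{\lambda_i\lambda_j|F_{ij}|^2}{d_{ij}},\]
and define $J_G$ in the same way. Applying the same argument to Alice's state, we get
\begin{equation}\label{eq:hess}
-\partial_u^2S=\int_0^{\pi/2}J_F\cos\theta\,d\theta,\qquad
-\partial_v^2S=\int_0^{\pi/2}J_G\cos\theta\,d\theta .
\end{equation}

\noindent\emph{Step 2: one projection for both players.}
Work in the orthogonal direct sum of the space of kets and the space of bras. Let $\Pi$ be the orthogonal projection onto the subspace
\[\bigl\{(\sqrt p\,O\ket\psi,\ \sqrt q\,\bra\psi O):\ O\text{ acts on Bob's registers}\bigr\},\]
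and let
\[V=\frac12\Bigl(\frac{F\ket\psi}{\sqrt p},\ \frac{\bra\psi F}{\sqrt q}\Bigr),\qquad
W=\frac12\Bigl(\frac{G\ket\psi}{\sqrt q},\ -\frac{\bra\psi G}{\sqrt p}\Bigr).\]
Extend the Schmidt bases to bases of equal size, using zero Schmidt coefficients. Adding unused dimensions does not affect $\Pi V$ or $\Pi W$. The space splits into orthogonal planes with bases $(\ket{i,j},0)$ and $(0,\bra{j,i})$.

Taking $O=\ket j\bra i$ shows that the range of $\Pi$ is spanned by the vectors $(\sqrt{p\lambda_i},\sqrt{q\lambda_j})$, one in each plane. The components of $V$ and $W$ in the same plane are
\[\frac{F_{ij}}2\Bigl(\sqrt{\lambda_j/p},\ \sqrt{\lambda_i/q}\Bigr)\qquad\text{and}\qquad
\frac{G_{ji}}2\Bigl(\sqrt{\lambda_i/q},\ -\sqrt{\lambda_j/p}\Bigr).\]
Both vanish if $d_{ij}=0$. Otherwise their coefficients along the unit vector $(\sqrt{p\lambda_i},\sqrt{q\lambda_j})/\sqrt{d_{ij}}$ are
\[F_{ij}\sqrt{\frac{\lambda_i\lambda_j}{d_{ij}}}\qquad\text{and}\qquad G_{ji}\,\frac{p\lambda_i-q\lambda_j}{\cos\theta\sqrt{d_{ij}}},\]
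where we used $2\sqrt{pq}=\cos\theta$. The coefficient of $W$ along $(\sqrt{q\lambda_j},-\sqrt{p\lambda_i})/\sqrt{d_{ij}}$ is $G_{ji}\sqrt{\lambda_i\lambda_j/d_{ij}}$. Therefore
\begin{equation}\label{eq:proj}
J_F=\|\Pi V\|^2,\qquad J_G=\|(I-\Pi)W\|^2 .
\end{equation}

Define the cross term $J_\times=\re\langle V,\Pi W\rangle$. Put
\[w_{ij}=\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j},\qquad c_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}\in(0,1].\]
We average the terms $(i,j)$ and $(j,i)$, using
\begin{gather*}
d_{ij}+d_{ji}=\lambda_i+\lambda_j,\qquad
d_{ij}d_{ji}=\tfrac14(\lambda_i+\lambda_j)^2(\cos^2\theta+c_{ij}^2\sin^2\theta),\\
(p\lambda_i-q\lambda_j)d_{ji}+(p\lambda_j-q\lambda_i)d_{ij}=2\lambda_i\lambda_j\sin\theta .
\end{gather*}
This gives
\begin{equation}\label{eq:explicit}
J_F+J_G=\sum_{i,j}w_{ij}\frac{|F_{ij}|^2+|G_{ij}|^2}{\cos^2\theta+c_{ij}^2\sin^2\theta},\qquad
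J_\times=\sum_{i,j}w_{ij}\frac{c_{ij}\tan\theta\,\re(F_{ij}G_{ij})}{\cos^2\theta+c_{ij}^2\sin^2\theta}.
\end{equation}

\noindent\emph{Step 3: the potential.}
Let $b$ be a maximizer in \eqref{eq:def}, and let $\varphi=\arctan(b\tan\theta)\in[0,\theta]$. Define
\[\Psi=\int_0^{\pi/2}\bigl(\cos\varphi\,(J_F+J_G)+2\sin\varphi\,J_\times\bigr)\cos\theta\,d\theta .\]
At the start the input registers are in a product state with everything else, and $F$ and $G$ have mean zero. So all entries in \eqref{eq:explicit} vanish and $\Psi=0$. A local step commutes with $F$ and $G$, so by \eqref{eq:explicit} it preserves $\Psi$.

A message changes $\Pi$ but not $V$ or $W$. The range of $\Pi$ when Bob holds $M$ contains its range when Alice holds $M$. So the difference $D$ of the two projections is a projection. By \eqref{eq:proj}, moving $M$ from Alice to Bob changes $J_F$, $J_G$ and $J_\times$ by
\[\|DV\|^2,\qquad-\|DW\|^2,\qquad\re\langle DV,DW\rangle .\]
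Moving it the other way reverses the signs. By \eqref{eq:hess},
\[\Box h_M=\int_0^{\pi/2}\bigl(\|DV\|^2+\|DW\|^2\bigr)\cos\theta\,d\theta\ \ge0 .\]
The Cauchy--Schwarz inequality gives
\[\Bigl|\cos\varphi\,\bigl(\|DV\|^2-\|DW\|^2\bigr)+2\sin\varphi\,\re\langle DV,DW\rangle\Bigr|\le\|DV\|^2+\|DW\|^2 .\]
So a message changes $\Psi$ by at most $\Box h_M$, and $\Psi_{\rm end}\le\sum_M\Box h_M$.

\medskip\noindent\emph{Step 4: the final state.}
By \eqref{eq:explicit},
\begin{equation}\label{eq:Psi}
\Psi=\sum_{i,j}w_{ij}\Bigl(P(c_{ij})\bigl(|F_{ij}|^2+|G_{ij}|^2\bigr)+2Q(c_{ij})\re(F_{ij}G_{ij})\Bigr),
\end{equation}
where
\[P(c)=\int_0^{\pi/2}\frac{\cos\varphi\cos\theta\,d\theta}{\cos^2\theta+c^2\sin^2\theta},\qquad
Q(c)=\int_0^{\pi/2}\frac{c\sin\varphi\sin\theta\,d\theta}{\cos^2\theta+c^2\sin^2\theta}.\]
If $\varphi$ is replaced by $\theta$, both integrals equal $\frac{\pi}{2(1+c)}$. Since $0\le\varphi\le\theta$, we get $P(c)\ge Q(c)\ge0$. Hence every term of \eqref{eq:Psi} is nonnegative, and we may drop the terms with $i\ne j$. On the diagonal $w_{ii}=\lambda_i$ and $c_{ii}=1$, and Lemma~\ref{lem:Lambda} gives
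\[P(1)=E(b)-bE'(b)=\frac{1+\rho^2}\Lambda,\qquad Q(1)=E'(b)=\frac{2\rho}\Lambda .\]
Thus
\[\Psi\ge\frac1\Lambda\sum_i\lambda_i\bigl((F_{ii}+\rho G_{ii})^2+(G_{ii}+\rho F_{ii})^2\bigr).\]

At the end, the components of $\ket\psi$ with different outputs $z$ have orthogonal supports on both sides. So we can take the union of their Schmidt decompositions. Over the indices that belong to $z$,
\[\sum\lambda_i=f_z,\qquad\sum\lambda_iF_{ii}=\partial_uf_z,\qquad\sum\lambda_iG_{ii}=\partial_vf_z .\]
Applying Cauchy--Schwarz for each $z$ finishes the proof.
\end{proof}

In the next two lemmas, $\Ex$ is over independent uniform $s,s'\in[-1,1]$, with
\[u=\tfrac{1+\rho}2s+\tfrac{1-\rho}2s',\qquad v=\tfrac{1+\rho}2s-\tfrac{1-\rho}2s' .\]
The corners $(s,s')=\pm(1,1)$ map to $\pm(1,\rho)$, and the corners $\pm(1,-1)$ map to $\pm(\rho,1)$. Also
\[\partial_s\partial_{s'}=-\tfrac{1-\rho^2}4\Box,\qquad \partial_s+\partial_{s'}=\partial_u+\rho\,\partial_v .\]

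\begin{lemma}\label{lem:wave}
For every message, $\ic(M)=\frac{1-\rho^2}2\,\Ex[\Box h_M]$.
\end{lemma}
\begin{proof}
At $(u,v)=(\rho y,y)$, Bob's reduced state in \eqref{eq:super} is his state in the protocol given $Y=y$. So $h_M(\rho y,y)=H(M|B,Y=y)$. Likewise $h_M(x,\rho x)=-H(M|A,X=x)$. Hence
\begin{equation}\label{eq:corners}
\ic(M)=\tfrac12\bigl(h_M(\rho,1)+h_M(-\rho,-1)-h_M(1,\rho)-h_M(-1,-\rho)\bigr).
\end{equation}
Integrate $-\frac12\partial_s\partial_{s'}h_M=\frac{1-\rho^2}{8}\Box h_M$ over $[-r,r]^2$ and let $r\uparrow1$. The left side tends to \eqref{eq:corners}, because $h_M$ is continuous on the closed square. The right side converges monotonically to the claimed value, because $\Box h_M\ge0$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
We have $\frac12\sum_z\Ex\bigl[(\partial_uf_z+\rho\,\partial_vf_z)^2/f_z\bigr]\ge I(K:X)$. The same holds with $u,v$ exchanged and $X$ replaced by $Y$.
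\end{lemma}
\begin{proof}
Fix $f=f_z$ and $a\in(-1,1)$. Let $g=\ln(1+a\frac{s+s'}2)$ and $\phi=a/(1+a\frac{s+s'}2)$. Then $\partial_sg=\partial_{s'}g=\phi/2$ and $\partial_s\partial_{s'}g=-\phi^2/4$. Since $\Box f=0$,
\[4\,\partial_s\partial_{s'}(fg)=2\phi\,(\partial_uf+\rho\,\partial_vf)-\phi^2f\le\frac{(\partial_uf+\rho\,\partial_vf)^2}{f}.\]
The expectation of the left side is $f_+\ln(1+a)+f_-\ln(1-a)$, where $f_\pm=f(\pm1,\pm\rho)=\Pr[K=z|X=\pm1]$. Its supremum over $a$ is $\sum_\pm f_\pm\ln(f_\pm/\Pr[K=z])$. Summing over $z$ gives $2I(K:X)$. The second claim follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdpi}]
For $n=1$, combine Lemmas~\ref{lem:wave}, \ref{lem:fisher} and~\ref{lem:twopoint}.

For general $n$, define $h_M$ as before, with one pair of biases $(u_j,v_j)$ for each coordinate. Let $w\in\{\pm1\}^n$ be uniform. Let $\bar h_i$ be the average of $h_M$ when $(u_j,v_j)=(w_j,\rho w_j)$ for $j\le i$ and $(u_j,v_j)=(\rho w_j,w_j)$ for $j>i$. Then $\bar h_0=H(M|BY)$ and $\bar h_n=-H(M|AX)$.

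Let $\mathcal P_{i,w}$ be the one-pair protocol whose input is coordinate $i$. Its other input registers are part of the workspace, and start in superposition with the biases just given. By \eqref{eq:corners}, the cost of $M$ in $\mathcal P_{i,w}$ has average $\bar h_{i-1}-\bar h_i$ over $w$. So $\QIC=\sum_i\Ex_w\QIC(\mathcal P_{i,w})$.

The inputs and output of $\mathcal P_{i,w}$ are distributed as $(X_i,Y_i,K)$ given $X_{<i}=w_{<i}$ and $Y_{>i}=w_{>i}$. The case $n=1$ therefore gives
\[\QIC\ge\kappa\sum_i\bigl(I(K:X_i|X_{<i}Y_{>i})+I(K:Y_i|X_{<i}Y_{>i})\bigr).\]
By independence of the coordinates, the two terms are at least $I(K:X_i|X_{<i})$ and $I(K:Y_i|Y_{>i})$. The chain rule completes the proof.
\end{proof}

\section{One-Way CR Generation}\label{sec:oneway}

\begin{theorem}\label{thm:oneway}
For $0<\rho<1$, we have $\C^*_\to(\Phi_\rho)=\C^*_\to(\mu_\rho)=\frac{1-\rho^2}{1+\rho^2}$.
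\end{theorem}
\begin{proof}
It suffices to prove the upper bound for $\mu_\rho$ and the lower bound for $\Phi_\rho$.

For the upper bound, Alice prepares $\sum_{z=\pm1}\sqrt{(1+\gamma xz)/2}\,\ket z\ket z$ and sends one register. Then $\QIC=I(K:X)-I(K:Y)$, and $I(K:Y)/I(K:X)\to\rho^2$ as $\gamma\to0$. Apply Lemma~\ref{lem:compress}.

The lower bound is the argument of \cite{DY23}, in which the borrowed pairs cancel. Let $q=1+\delta$ and $p=1+\rho^2\delta$, with conjugate exponents $q^*$ and $p^*$, and let $d=\frac1p-\frac1q$. Theorem 2.8 of \cite{DY23} states that
\[\|(\Delta_\rho^{\otimes n}\otimes\mathrm{id})(\tau)\|_q\le2^{-nd}\|\tau\|_p\]
in Schatten norms, where $\mathrm{id}$ acts on any number of further qubits.

Run Alice's operation on $n+e$ perfect pairs. Let $\tau_a$ be the unnormalized state of Bob's qubits and the message when her output is $a$. Then $\sum_a\Tr\tau_a=1$ and $\Tr\tau_a\le2^{-e-k}$. Also $\|\tau_a\|_\infty\le\|\sum_a\tau_a\|_\infty\le2^{t-n-e}$ by \cite[Lemma 5.2]{DY23}. Bob measures $n+e+t$ qubits, so H\"older's inequality gives
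\begin{align*}
1-\varepsilon&\le2^{(n+e+t)/q^*}\,2^{-nd}\Bigl(\sum_a\|\tau_a\|_p^q\Bigr)^{1/q}\\
&\le2^{(n+e+t)/q^*-nd+(t-n-e)/p^*-(e+k)d}=2^{t(1/p^*+1/q^*)-kd}.
\end{align*}
Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Borrowed Entanglement and Two-Way Communication}\label{sec:borrow}

\begin{theorem}\label{thm:main}
For $0<\rho<1$, we have $\C^*(\mu_\rho)=\kappa(\rho)$.
\end{theorem}

\subsection{The lower bound}

Consider a $(t,e,k,\varepsilon)$ protocol for $\mu_\rho$. Greedily group Alice's outputs into classes of probability less than $2^{1-e-k}$, all but one of which have probability at least $2^{-e-k}$. Let $K$ be the class of her output. Then $H(K)\ge(e+k-1)\ln2$, and $K$ takes at most $2^{e+k}+1$ values. By Fano's inequality, $H(K|r_B)\le\eta\ln2$, where
\[\eta=1+\varepsilon(e+k)=o(k).\]

Make the protocol coherent by copying the inputs into the workspace and keeping all discarded registers. Append one message in which Alice sends a copy of $K$. Now $K$ is a common output. The new message has $H(M|BY)\le\eta\ln2$. It also has $H(M|AX)\le0$, because removing the copy dephases Alice's state. Therefore
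\[\sum_M\rec(M)\le(t+\eta)\ln2,\qquad\QIC\le2(t+\eta)\ln2 .\]

At the start, $\mathcal S=H(X)+H(Y)+2e\ln2$. At the end, $XK$ is classical in Alice's state and $YK$ is classical in Bob's, so
\[\mathcal S_{\rm end}\ge H(XK)+H(YK)=H(X)+H(Y)+2H(K)-\Sigma .\]
Substituting into \eqref{eq:balance}, we obtain
\begin{equation}\label{eq:master}
H(K)-e\ln2\le(t+\eta)\ln2+\tfrac12(\Sigma-\QIC).
\end{equation}
By Theorem~\ref{thm:sdpi}, the last term is at most $\frac12(\frac1\kappa-1)\QIC\le(\frac1\kappa-1)(t+\eta)\ln2$. Hence
\[t\ge\kappa(\rho)(k-1)-\eta ,\]
which proves $\C^*(\mu_\rho)\ge\kappa(\rho)$.

\subsection{The upper bound}\label{sec:upper}

Fix $\rho$ and $b\in(0,1)$. Let $N$ be even, and put $\gamma=1/N$ and $\nu=(1-\rho^2)\gamma^2$. Asymptotic notation in this subsection refers to $N\to\infty$. We describe a protocol on one pair $(X,Y)$ with real-valued registers, and discretize it at the end.

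Let $T_\ell$ be the $\ell\times\ell$ tridiagonal matrix with $1$ on the diagonal and $b/2$ next to it. It is positive definite. Put $a_\ell=(T_\ell^{-1})_{11}$ and $a_0=0$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\frac1{a_\ell}+\frac{b^2}4a_{\ell-1}=1,
\end{equation}
so $1\le a_\ell\le2$ for $\ell\ge1$.

\paragraph{The protocol.}
The players share registers $g_1,\dots,g_N$ with wave function proportional to $\exp(-\frac14g^{\mathsf T}T_Ng)$. Alice holds the odd registers and Bob the even ones. Let $Z_j=X$ for odd $j$ and $Z_j=Y$ for even $j$. In round $j$, the holder of $g_j$ shifts it to
\[K_j=g_j+\gamma Z_j\]
and sends a copy. The common output is $K=(K_1,\dots,K_N)$.

Condition on the inputs and on $K_{\le j}$, where $1\le j<N$. The remaining $\ell=N-j$ registers then have the wave function $\exp(-\frac14g^{\mathsf T}T_\ell g)$, up to normalization, translated by
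\begin{equation}\label{eq:shift}
-\tfrac b2(K_j-\gamma Z_j)\,T_\ell^{-1}\mathbf e,
\end{equation}
where $\mathbf e$ is the first standard basis vector. This state depends on the inputs only through $Z_j$. Let $R_j$ be the part of it held by the next sender, and set
\[\chi_j=I(Z_j:R_j\,|\,Z_{j+1},K_{\le j}),\qquad\chi_0=\chi_N=0 .\]

By \eqref{eq:ic}, the cost of a message is the receiver's gain plus the sender's loss of information about the other input. In round $j$ the receiver's information goes from $I(Z_j:K_{<j}|Z_{j-1})$ to $I(Z_j:K_{\le j}|Z_{j-1})+\chi_j$. The sender's goes from $I(Z_{j-1}:K_{<j}|Z_j)+\chi_{j-1}$ to $I(Z_{j-1}:K_{\le j}|Z_j)$. So the cost of round $j$ is
\begin{equation}\label{eq:round}
\ic_j=\chi_j+\chi_{j-1}+I(Z_j:K_j|Z_{j-1},K_{<j})-I(Z_{j-1}:K_j|Z_j,K_{<j}).
\end{equation}

\begin{lemma}\label{lem:chi}
Uniformly in $j$, with $\ell=N-j$,
\[\chi_j\le\frac\nu2\Bigl(\frac{b^2}4a_\ell+\frac{E(b)-1}2+O\Bigl(\frac{\ln N}{\ell+1}\Bigr)\Bigr).\]
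\end{lemma}
\begin{proof}
Assume $1\le j<N$. The remaining registers are in a Gaussian state with position covariance $T_\ell^{-1}$, momentum covariance $T_\ell/4$, and no cross covariance. Write $T_\ell=I+\Omega$, where $\Omega$ connects only indices of opposite parity. The system $R_j$ consists of the odd indices. So its momentum covariance is $I/4$, and its position covariance $\Gamma$ is the odd block of $(I-\Omega^2)^{-1}$.

A Gaussian mode with position variance $c\ge1$ and momentum variance $1/4$ has entropy
\[\tfrac{\sqrt c+1}2\ln\tfrac{\sqrt c+1}2-\tfrac{\sqrt c-1}2\ln\tfrac{\sqrt c-1}2=\frac12\int_0^1\ln\frac{c-m^2}{1-m^2}\,dm .\]
Both sides vanish at $c=1$ and have the same derivative. After an orthogonal change of coordinates, $R_j$ is a product of such modes.

Let $\mathbf d=\frac b2\Gamma\mathbf e$. By \eqref{eq:shift}, averaging over $Z_j$ adds $\gamma^2\Var(Z_j|Z_{j+1},K_{\le j})\,\mathbf d\mathbf d^{\mathsf T}$ to $\Gamma$ and leaves the other covariances unchanged. This conditional variance has mean at most $1-\rho^2$. Among states with a given covariance matrix, the Gaussian state has the largest entropy \cite{WGC06}. The matrix determinant lemma and Jensen's inequality now give
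\begin{equation}\label{eq:chi}
\chi_j\le\frac12\int_0^1\ln\bigl(1+\nu\,\mathbf d^{\mathsf T}(\Gamma-m^2)^{-1}\mathbf d\bigr)\,dm .
\end{equation}

Put $\tau=m^2/(1-m^2)$. For $c=1/(1-\lambda^2)$ we have $\frac{c^2}{c-m^2}=c+\frac{\tau}{1+\tau\lambda^2}$. Hence
\[\mathbf d^{\mathsf T}(\Gamma-m^2)^{-1}\mathbf d=\frac{b^2}4a_\ell+\frac{b^2}4\,\mathbf e^{\mathsf T}\tau(I+\tau\Omega^2)^{-1}\mathbf e .\]
The eigenvalues of $\Omega$ are $b\cos\theta_i$, where $\theta_i=\frac{i\pi}{\ell+1}$. The squared first coordinates of its unit eigenvectors are $\frac2{\ell+1}\sin^2\theta_i$. So the last term equals
\begin{align*}
\frac1{2(\ell+1)}\sum_{i=1}^\ell\frac{b^2\tau\sin^2\theta_i}{1+b^2\tau\cos^2\theta_i}
&\le\frac1{2\pi}\int_0^\pi\frac{b^2\tau\sin^2\theta\,d\theta}{1+b^2\tau\cos^2\theta}+\frac{\tau}{\ell+1}\\
&=\frac{\sqrt{1+b^2\tau}-1}2+\frac\tau{\ell+1}.
\end{align*}
The inequality holds because the integrand is unimodal with maximum $b^2\tau$.

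Insert this into \eqref{eq:chi} and use $\ln(1+x+y)\le x+\ln(1+y)$, with $y=\delta\tau$ and $\delta=\nu/(\ell+1)$. The substitution $m=\sin\theta$ gives $\int_0^1\sqrt{1+b^2\tau}\,dm=E(b)$. Finally,
\[\int_0^1\ln(1+\delta\tau)\,dm\le\int_0^1\ln\Bigl(1+\frac\delta{1-m}\Bigr)dm=O\Bigl(\delta\ln\frac1\delta\Bigr)=O(\delta\ln N).\qedhere\]
\end{proof}

\paragraph{The information cost.}
Let $j\ge2$ and $\ell=N-j+1$. By \eqref{eq:shift},
\[K_j+\tfrac b2a_\ell K_{j-1}=\gamma Z_j+\tfrac b2a_\ell\gamma Z_{j-1}+\sqrt{a_\ell}\,\xi,\]
where $\xi$ is standard normal and independent of the inputs and of $K_{<j}$.

For a real signal $Z$ and an independent standard normal $\xi$, the identity of \cite{GSV05} states that $\frac{d}{ds}I(Z:\sqrt sZ+\xi)=\frac12\Ex\Var(Z|\sqrt sZ+\xi)$. The right side is nonincreasing in $s$, so
\[\tfrac s2\,\Ex\Var(Z|\sqrt sZ+\xi)\le I(Z:\sqrt sZ+\xi)\le\tfrac s2\Var(Z).\]
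The upper bound shows that the first mutual information in \eqref{eq:round} is at most $\nu/(2a_\ell)$. The lower bound shows that the second is at least $\frac{b^2}8a_\ell\gamma^2\,\Ex\Var(Z_{j-1}|Z_j,K)$.

Given the inputs, $K$ is Gaussian with covariance $T_N^{-1}$ and mean $\mathbf m=\gamma(Z_1,\dots,Z_N)$, and
\begin{equation}\label{eq:weak}
\mathbf m^{\mathsf T}T_N\mathbf m\le2N\gamma^2=o(1).
\end{equation}
So $K$ is $o(1)$-close to independent of the inputs in total variation. Hence $\Ex\Var(Z_{j-1}|Z_j,K)=1-\rho^2-o(1)$. Combining these bounds with Lemma~\ref{lem:chi} and \eqref{eq:schur},
\begin{align*}
\ic_j&\le\frac\nu2\Bigl(\frac{b^2}4a_{\ell-1}+\frac{b^2}4a_\ell+E(b)-1+\frac1{a_\ell}-\frac{b^2}4a_\ell+o(1)+O\Bigl(\frac{\ln N}\ell\Bigr)\Bigr)\\
&=\frac\nu2\Bigl(E(b)+o(1)+O\Bigl(\frac{\ln N}\ell\Bigr)\Bigr)
\end{align*}
uniformly in $j$. The final bound also holds for $j=1$, where $\chi_0$ and the subtracted term both vanish. Summing over the rounds,
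\begin{equation}\label{eq:qicup}
\QIC\le(1+o(1))\frac{N\gamma^2}2(1-\rho^2)E(b).
\end{equation}

\paragraph{The information in the output.}
Let $\mathbf a=\gamma(1,\rho,1,\rho,\dots)$ and $U=\mathbf a^{\mathsf T}T_NK$. Then
\[\Ex[XU]=\mathbf a^{\mathsf T}T_N\mathbf a=\frac{\gamma^2}2\bigl(N(1+\rho^2)+2\rho b(N-1)\bigr).\]
By \eqref{eq:weak} and Cauchy--Schwarz, $\Ex[U^2]\le(1+o(1))\,\mathbf a^{\mathsf T}T_N\mathbf a$. Pinsker's inequality gives
\[I(K:X)\ge\tfrac12\Ex\bigl[\Ex[X|K]^2\bigr]\ge\frac{\Ex[XU]^2}{2\,\Ex[U^2]} .\]
The same argument applies to $Y$, so
\begin{equation}\label{eq:sigmalow}
\Sigma\ge(1-o(1))\frac{N\gamma^2}2(1+\rho^2+2\rho b).
\end{equation}

\paragraph{Discretization.}
Fix $N$. Approximate the initial wave function in $L^2$ by a normalized nonnegative step function of bounded support, on a grid whose mesh divides $\gamma$. Shifting and copying cell indices is a finite-dimensional coherent protocol, and its final state has the form required by Lemma~\ref{lem:compress}.

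The quantities $\QIC$ and $\Sigma$ are finite signed sums of conditional mutual informations between one input bit and a player's view. A view consists of the announced values and that player's remaining registers, and it is continuous in trace norm as a function of the wave function. For a step function it equals the view in the finite protocol, apart from independent uniform positions inside the cells. The conditional entropy of a bit is continuous in trace norm, uniformly in the conditioning system \cite{AF04}. So the finite protocols approach the values computed above.

Lemma~\ref{lem:compress}, \eqref{eq:qicup} and \eqref{eq:sigmalow} now give
\[\C^*(\mu_\rho)\le\frac{(1-\rho^2)E(b)}{1+\rho^2+2\rho b}.\]
Choosing the best $b$ proves Theorem~\ref{thm:main}. It also shows that the constant in Theorem~\ref{thm:sdpi} is optimal. \qed

\begin{cor}
With borrowed entanglement and two-way classical messages, the cost for $\mu_\rho$ is exactly $\frac{2\kappa(\rho)}{1+\kappa(\rho)}$ bits per bit of CR. This is strictly less than $1-\rho^2$.
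\end{cor}
\begin{proof}
Teleportation turns a quantum protocol with parameters $(t,e,k)$ into a classical one with parameters $(2t,e+t,k+t)$. Indeed, the $2t$ teleportation outcomes are uniform and independent of the output, so they can be appended to it. Conversely, superdense coding turns two parallel copies of a classical $(t,e,k)$ protocol with $t\le k$ into a quantum $(t,2e+t,2k-t)$ protocol. Apply Theorem~\ref{thm:main} in both directions. The strict inequality is equivalent to $\Lambda>1+\rho^2$.
\end{proof}

\section{Classical Correlation and Two-Way Quantum Communication}\label{sec:plain}

We now remove the borrowed pairs.

\begin{theorem}\label{thm:plain}
For $0<\rho<1$, we have $\C(\mu_\rho)\ge1-\frac{1+\rho}2(1-\kappa(\rho))$. As $\rho\to0$,
\[\C(\mu_\rho)=1-\rho^2-(1+o(1))\frac{\rho^2}{\ln(1/\rho)},\]
and protocols with two messages attain this expansion.
\end{theorem}

\subsection{The lower bound}

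With $e=0$, inequality \eqref{eq:master} and Theorem~\ref{thm:sdpi} give $H(K)\le(t+\eta)\ln2+\frac12(1-\kappa)\Sigma$.

Two-function hypercontractivity \cite{OD14} states that $\Ex[f(X)g(Y)]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Take $f^{1+\rho}$ and $g^{1+\rho}$ to be the densities of $X$ and $Y$ given $K=z$, relative to the uniform law. Then $\Ex[fg]\le1$, so $D(P_{XY|z}\|P_{XY})\ge\Ex[\ln(fg)|K=z]$. Averaging over $z$ gives $\Sigma\le(1+\rho)I(K:XY)$. Therefore
\begin{equation}\label{eq:plain}
(t+\eta)\ln2\ge H(K)-\tfrac{1+\rho}2\bigl(1-\kappa(\rho)\bigr)I(K:XY).
\end{equation}
Since $I(K:XY)\le H(K)$ and $H(K)\ge(k-1)\ln2$, the first claim follows. By Lemma~\ref{lem:Lambda}, this bound equals $1-\rho^2-(1+o(1))\rho^2/L$.

\subsection{The upper bound}

Let $\rho$ be small, and put $\beta=1/L$ and $\alpha=\rho\beta/L$. On one pair $(x,y)$, Alice sends a qubit $M$ in the pure state with Bloch vector $(\alpha x,0,\sqrt{1-\alpha^2})$. Bob measures $\sqrt{1-\beta^2}\,\sigma_1+\beta y\,\sigma_3$. His outcome $K\in\{\pm1\}$ is a uniform bit, and
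\[\Ex[K|x,y]=\alpha\sqrt{1-\beta^2}\,x+\beta\sqrt{1-\alpha^2}\,y .\]
The average state of $M$ has eigenvalues $(1\pm\sqrt{1-\alpha^2})/2$. Uniform bits of correlation $r$ have mutual information $r^2/2+O(r^4)$. So as $\rho\to0$,
\begin{gather*}
H(M)=\frac{\rho^2\beta^2}2\cdot\frac{1+o(1)}L,\qquad
I(K:X)=\frac{\rho^2\beta^2}2\Bigl(1+\frac2L+O(L^{-2})\Bigr),\\
I(K:Y)=\frac{\beta^2}2\bigl(1+O(L^{-2})\bigr).
\end{gather*}
Let $R$ purify $XYM$, and put $k_1=I(K:RX)$. Bob's measurement is projective, and it has rank one for each $y$. Hence $H(RX|K)=H(Y|K)$ and
\[k_1=H(YM)-H(Y|K)\le I(K:Y)+H(M).\]

On a block of $m$ pairs, Alice sends the qubits $M$ by Schumacher compression \cite{Sch95}, at rate $H(M)$. Bob then acts as the sender in Theorem~\ref{thm:meas}, at rate $I(K:R|X)=k_1-I(K:X)$. The block produces $m$ nearly uniform common bits and consumes a shared seed of $m-mk_1/\ln2+o(m)$ bits.

Alice sends the seed for the first block. Each later block takes its seed from the output of the previous block, and the other output bits are kept. The kept bits are nearly independent of that seed, so by induction they are jointly nearly uniform. If the number of blocks grows slowly enough with $m$, the total error vanishes and the first seed has negligible cost. Bob can compute all his replies without waiting, so two messages suffice. We obtain
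\[\C(\mu_\rho)\le1-\frac{I(K:X)-H(M)}{k_1}\le1-\rho^2\Bigl(1+\frac{1-o(1)}L\Bigr).\]
This proves Theorem~\ref{thm:plain}. \qed

\section{Isotropic States and Two-Way Quantum Communication}\label{sec:iso}

\begin{theorem}\label{thm:iso}
For $0<\rho<1$, we have $\C^*(\Phi_\rho)\le\kappa(\rho)<\C^*_\to(\Phi_\rho)$. For $0<\rho<1/3$, we have $\C^*(\Phi_\rho)\ge\kappa(3\rho)$. As $\rho\to0$,
\[1-(3+o(1))\rho^2\ \le\ \C(\Phi_\rho)\ \le\ 1-\rho^2-(1+o(1))\frac{\rho^2}{\ln(1/\rho)} .\]
\end{theorem}

For $\rho<1/3$, the players can prepare $\Phi_\rho$ locally from $\lambda=(x,y)\sim\mu_{3\rho}^{\otimes3}$. Alice prepares the Bloch vector $(x_1,x_2,x_3)/\sqrt3$, and Bob prepares $(y_1,-y_2,y_3)/\sqrt3$. The resulting product states $\omega_\lambda$ average to $\Phi_\rho$. The next lemma says that the qubits reveal only part of the bits from which they were made.

\begin{lemma}\label{lem:third}
There is $\vartheta_\rho\le\frac13+o(1)$, as $\rho\to0$, with the following property. If any number $n$ of copies of $\Phi_\rho$ is prepared from $(X,Y)$ in this way, then the outcome $K$ of any joint measurement on them satisfies $I(K:XY)\le\vartheta_\rho H(K)$.
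\end{lemma}
\begin{proof}
Let $\mathcal M$ be the measurement with operators $\Pr[\lambda]\,\Phi_\rho^{-1/2}\omega_\lambda\Phi_\rho^{-1/2}$. Let $\vartheta_\rho$ be the least constant such that
\[D(\mathcal M\sigma\|\mathcal M\Phi_\rho)\le\vartheta_\rho\,D(\sigma\|\Phi_\rho)\qquad\text{for all states }\sigma .\]

Such constants tensorize for product measurements and product reference states, by a standard argument (compare \cite[Lemma 3]{DW04}). If $\lambda_1$ is the outcome on the first system, data processing gives
\begin{align*}
D(\sigma_{12}\|\omega_1\otimes\omega_2)&=D(\sigma_1\|\omega_1)+D(\sigma_{12}\|\sigma_1\otimes\omega_2)\\
&\ge D(\sigma_1\|\omega_1)+\Ex_{\lambda_1}D(\sigma_{2|\lambda_1}\|\omega_2),
\end{align*}
where subscripts now denote subsystems. The measured divergence splits in the same way by the chain rule.

At $\rho=0$, $\mathcal M$ is a product of two qubit measurements. Each maps the Bloch vector $r$ to the law $(1+r\cdot a)/8$ on $a\in\{\pm1\}^3/\sqrt3$. Let $\phi(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}$. The divergences before and after the measurement are $\phi(|r|)$ and $\Ex_a\phi(r\cdot a)$, with $a$ uniform. Since $|r\cdot a|\le|r|$ and $\Ex_a(r\cdot a)^2=|r|^2/3$, we get $\vartheta_0\le1/3$.

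Now take $\rho_j\to0$ and states $\sigma^{(j)}\ne\Phi_{\rho_j}$, and pass to a subsequence with $\sigma^{(j)}\to\sigma$. If $\sigma\ne I/4$, the ratio of the two divergences has limit at most $1/3$ by continuity. If $\sigma=I/4$, expand both divergences to second order in $\sigma^{(j)}-\Phi_{\rho_j}$. Their Hessians converge to the Hessians at $\rho=0$. There the unmeasured Hessian is positive definite, and the measured one is at most a third of it. Hence $\limsup_{\rho\to0}\vartheta_\rho\le1/3$.

Finally, let $\{N_z\}$ be the joint measurement and let $\omega=\Phi_\rho^{\otimes n}$. The states $\sigma_z=\omega^{1/2}N_z\omega^{1/2}/\Pr[K=z]$ average to $\omega$, and $\mathcal M^{\otimes n}\sigma_z$ is the law of $(X,Y)$ given $K=z$. So
\[I(K:XY)\le\vartheta_\rho\,\Ex_zD(\sigma_z\|\omega)\le\vartheta_\rho H(K).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:plain} by measuring $\sigma_3$ on every qubit. The strict inequality follows from Lemma~\ref{lem:Lambda} and Theorem~\ref{thm:oneway}.

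For $\rho<1/3$, the local preparation above turns a protocol for $\Phi_\rho$ into one for $\mu_{3\rho}$ with the same parameters. Thus $\C^*(\Phi_\rho)\ge\kappa(3\rho)$.

If $e=0$, we apply \eqref{eq:plain} with $3\rho$ in place of $\rho$. The variable $K$ is the outcome of a joint measurement on the isotropic states, so Lemma~\ref{lem:third} gives
\[\C(\Phi_\rho)\ge1-\tfrac{1+3\rho}2\bigl(1-\kappa(3\rho)\bigr)\vartheta_\rho\ge1-(3+o(1))\rho^2 .\]
The last step uses $1-\kappa(3\rho)=(18+o(1))\rho^2$.
\end{proof}

\section{Discussion}

The exact two-way formula is proved for correlated bits with borrowed entanglement. In the plain model our bounds for correlated bits meet only asymptotically, as $\rho\to0$. At fixed $\rho$, the protocol of Section~\ref{sec:upper} converts far more entanglement into CR than it gains, so it does not carry over to the plain model.

For isotropic states, a factor of $3$ remains in the saving at small $\rho$. Our two-way lower bounds use a separable decomposition and say nothing for $\rho\ge1/3$. We do not know whether $\C^*(\Phi_\rho)=\kappa(\rho)$. Equality would mean that, with borrowed entanglement, isotropic states are no better than correlated bits in any number of rounds.

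Finally, our two-way lower bounds assume vanishing error, while the one-way bounds of \cite{DY23} also cover exponentially small success probability. A R\'enyi version of Theorem~\ref{thm:sdpi} might close this gap.

\end{document}
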